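# CERTEVAL: CERTIFYING LEARNED IMPORTANCE WEIGHTS FOR VALID MODEL EVALUATION UNDER ARBITRARY COVARIATE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under unknown covariate shift, confidence intervals built on learned importance weights are short, but they lose coverage when the weights are wrong. Worst-case intervals keep coverage, but their rate does not improve when the weights are right. We construct one interval with both properties and show that it is optimal. Suppose the bias of a synthetic annotator is $\beta$-Hölder in $d$ dimensions, with $\beta<d/2$. We observe $n$ labeled source points, $N\ge n$ unlabeled target points, and black-box weights with unknown $L^2$ error $\delta$. Our interval, CERTEVAL, attains nominal coverage for every pair of input distributions, however inaccurate the weights are. When the density ratio is bounded, its expected length is, up to logarithms, at most

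$$n^{-1/2}+n^{-\beta/d}\big(\delta^2+N^{-1/2}+n^{-1}\big)^{\beta/d}.$$

We prove a matching lower bound for every $N$ and $\delta$. The smoothness threshold for root-$n$ intervals that are valid under all shifts therefore falls from $d/2$ to $d/3$ when the weights are accurate, and to $d/4$ when unlabeled data are also abundant. Above these thresholds, CERTEVAL is asymptotically as short as the efficient Wald interval.

## 1 INTRODUCTION

Automated evaluation combines a few human labels with many synthetic ones (Angelopoulos et al., 2023; Boyeau et al., 2025). The human labels rarely come from the deployment distribution, so they must be reweighted.

ADAEVAL (Anonymous, 2027) learns the weights with a classifier and is asymptotically normal when a logistic model for the shift is correct. Its nominal 90% intervals cover only 81–87% of the time on ImageNet, whereas true weights give close to nominal coverage. Four corrections to the interval fail to close the gap, and validity in all regimes is left unresolved.

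The obstacle is that wrong weights create a bias, and the data cannot bound the error of the weights without assumptions on the shift. We show that the data can still bound the part of this error that affects the estimate. They can do so at resolutions far finer than the spacing of the labeled points.

**Problem setting.** We want the mean performance of a fixed model on a target distribution. The conditional mean of the metric given the input is the same in the source and the target. Some restriction on the problem is unavoidable (Robins & Ritov, 1997), and we place it entirely on the annotator's bias. Coverage must hold for all shifts and all weights. Subject to this, we ask how short an interval can be when the weights happen to be good.

**Contributions.**

1. **Validity under every shift.** CERTEVAL widens a weighted prediction-powered interval by a bias bound computed from data. Its coverage requires no shift model, no accuracy of the weights, and no overlap (Theorem 1).
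2. **The optimal length.** We determine the best possible length, up to logarithms, as a function of $n$, $N$ and $\delta$. CERTEVAL attains it without knowing $\delta$ (Theorems 2 and 3).
3. **The value of unlabeled data.** With accurate weights and $d/4<\beta<d/3$, root-$n$ length becomes possible at $N\approx n^{d/\beta-2}$ (Corollary 1). Unlabeled data thus keep shortening valid intervals long after they stop reducing variance.
4. **A dimension-free version.** If the annotator's bias is linear in an embedding, accurate weights reduce the cost of the assumed norm bound by a factor of about $n^{1/4}$ (Proposition 1).

## 2 RELATED WORK

**Evaluation with estimated weights.** Besides ADAEVAL, recent work on evaluation under covariate shift includes Zou et al. (2026), Ulichney & Coston (2026) and Shi et al. (2026). The usual route to coverage is a correct weight model or a rate condition on the fitted functions, as in Chernozhukov et al. (2018). Undersmoothing and higher-order corrections weaken such conditions (Newey & Robins, 2018; Bonvini et al., 2024). Our point estimator uses the undersmoothing idea, but our coverage guarantee has no condition on the accuracy of the weights.

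**Inference without a shift model.** Armstrong & Kolesár (2021) construct optimal intervals conditionally on the inputs, assuming only a class for the regression function; see also Kallus (2020). They show that conditional intervals cannot shrink faster than $n^{-\beta/d}$, however regular the shift. We require ordinary, unconditional coverage and improve this rate polynomially, to as little as $n^{-1/2}+n^{-2\beta/d}$.

**Checking accuracy from data.** Liu et al. (2020) give tests that can refute the coverage of a doubly robust interval, but passing them does not establish coverage. Robins & van der Vaart (2006) build adaptive confidence balls by estimating the loss of a pilot estimator, and we use that idea. Klivans et al. (2024) study learners that may abstain when they detect a shift.

**Distribution testing.** Our fine-scale statistics use the flattening device of Diakonikolas & Kane (2016). The scales $n^2$, $n\sqrt N$ and $n/\delta^2$ have counterparts in identity testing, closeness testing with unequal samples (Bhattacharya & Valiant, 2015) and tolerant testing (Canonne et al., 2022). Do Ba et al. (2011) combine such tests across resolutions. Our lower bounds adapt the heavy-and-light constructions of this literature and the moment matching of Wu & Yang (2019). Two features distinguish the present problem: coarse imbalance must be corrected as well as tested, and the lower bounds must survive the observation of labels. To our knowledge, the optimal interval length has not been determined before.

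## 3 PRELIMINARIES

**Setup.** Let $\phi=\phi(f(X),Y)\in[0,1]$ be the metric for a fixed model $f$, with $X\in[0,1]^d$. We observe two independent i.i.d. samples:

- **Labeled source data:** $n$ copies of $(X,\phi)$ with $X\sim Q$.
- **Unlabeled target data:** $N\ge n$ inputs from $P$.

We write $Ph=\int h\,dP$, and similarly for other measures. The letter $Q$ also denotes the joint source law.

The synthetic annotator is a fixed function $\hat E$ with values in $[0,1]$. Put $Z=\phi-\hat E(X)$, and let $g(x)=\mathbb E[Z\mid X=x]$ be the annotator's bias. Under covariate shift, $g$ is common to both populations, and the estimand is

$$\mu=P(\hat E+g).$$

**Weights and imbalance.** The weights are a fixed function $\hat w$ with values in $[0,W]$, where $W\ge2$. If they are learned on separate data, all statements are conditional on those data. The *imbalance* is the signed measure

$$\Delta=P-\hat wQ.$$

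When $w=dP/dQ$ exists, the weight error is $\delta=\|\hat w-w\|_{L^2(Q)}$.

**Failure of Wald intervals.** For any fixed $\hat g$,

$$P(\hat E+\hat g)+Q[\hat w(Z-\hat g)]=\mu+\Delta(\hat g-g).\tag{1}$$

A Wald interval for the left side ignores the last term. We will bound that term from data.

**Notation.** Let $s=\beta/d$ and $\ell=\log n$. Let $z$ be the upper $\alpha/2$ normal quantile, with $0<\alpha<1/2$. Constants $C,C_0,c_0,n_0$ depend only on $(d,\beta,L,W,\alpha)$, where $L$ is the Hölder radius in Section 5. The values of $C$ and $c_0$ may change between lines.

## 4 CERTEVAL

Split off three labeled folds of size $b=\lfloor n/\ell\rfloor$ and three unlabeled folds of size $B=\lfloor N/\ell\rfloor$. Their empirical measures are $Q_i$ and $P_i$, $i=0,1,2$. The remaining data give $Q_3$ and $P_3$. Put $\Delta_i=P_i-\hat wQ_i$.

### 4.1 CORRECTING COARSE IMBALANCE

At level $j$, partition the input space into $k_j=2^{jd}$ dyadic cubes. For a cube $c$, let $\psi_c(x)$ list the monomials of degree at most $\lceil\beta\rceil-1$ in local coordinates that map $c$ onto the unit cube. Set $\psi_c=0$ outside $c$, and divide by the square root of the number of monomials, so that $|\psi_c|\le\mathbf 1_c$.

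Let $j_0$ be the last level with $k_j\le n$, and let $j_1$ be the first with $k_j\ge n^2$. We call the levels $j_0<j\le j_1$ *fine*. Stack all $\psi_c$ from levels $0,\dots,j_0$ and divide by $\sqrt{j_0+1}$. This gives a feature vector $\Psi$ with $|\Psi|\le1$.

Fit a lightly penalized ridge regression:

$$\lambda=\ell^4/b,\qquad M=Q_0(\Psi\Psi^\top)+\lambda I,\qquad \hat g=\Psi^\top M^{-1}Q_0(\Psi Z).$$

The point estimate and its variance estimate are

$$\hat\mu=P_3(\hat E+\hat g)+Q_3[\hat w(Z-\hat g)],\qquad
\hat V=Q_3[\hat w^2(Z-\hat g)^2]+\tfrac nN\operatorname{Var}_{P_3}(\hat E+\hat g).$$

### 4.2 CERTIFYING THE REMAINING BIAS

For a fine level $j$, let $B_j=\min\{B,k_j\}$. Pool the labeled inputs of fold 0 with the first $B_j$ unlabeled inputs of fold 0. For each level-$j$ cube, set

$$\omega_c=\big(1+\text{number of pooled inputs in }c\big)^{-1}.$$

Define feature maps and noise levels for one coarse statistic, indexed by 0, and for each fine level:

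$$F_0=M^{-1/2}\Psi,\quad\tau_0=b^{-1/2};\qquad F_j=(\sqrt{\omega_c}\,\psi_c)_{c\text{ at level }j},\quad\tau_j=\frac1{b\sqrt{B_j}}+\frac1{b^2}.$$

For each of these indices, compute

$$\hat T_j=\langle\Delta_1F_j,\Delta_2F_j\rangle,\qquad S_j=\big(\max\{\hat T_j,0\}+\ell^4\tau_j\big)^{1/2}.$$

Given fold 0, $\hat T_j$ is unbiased for $T_j=|\Delta F_j|^2$. With $r_n=\ell^3n^{-s}$, the *certificate* is

$$\hat U=r_nS_0+\sum_{j_0<j\le j_1}k_j^{-s}\min\{1,\sqrt{k_j}\,S_j\}+n^{-2s}.\tag{2}$$

**Intuition.** At a fine level, most cubes contain no labeled point, so their imbalances cannot be estimated individually. The sum of the squared imbalances can still be estimated from the occasional pairs of points that share a cube. The factors $\omega_c$ stop crowded cubes from dominating the noise. More unlabeled data identify more of the crowded cubes.

### 4.3 THE INTERVAL

Check whether $P_0(\Psi\Psi^\top)\preceq4WM$. If this overlap check fails, report $[0,1]$. Otherwise report

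$$\mathcal I=\Big[\hat\mu\pm\Big(\frac{z\sqrt{\hat V}+\ell^{-1/2}}{\sqrt n}+C_0\hat U\Big)\Big]\cap[0,1].\tag{3}$$

For fixed $d$ and $\beta$, the computation takes time polynomial in $n$ and $N$.

## 5 THEORETICAL ANALYSIS

Complete proofs are in Appendix A.

**Assumptions.**

- (A1) **Smooth annotator bias:** the derivatives of $g$ of orders $0,\dots,p=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $p$ are $(\beta-p)$-Hölder with constant $L$. Here $0<\beta<d/2$ and $L>0$ are known.
- (A2) **Bounded density ratio** (for length bounds only): $P\ll Q$ and $w\le W$.

Neither $P$ nor $Q$ needs a Lebesgue density.

**Theorem 1 (Validity).** *There are constants $C_0,n_0$ such that, for $N\ge n\ge n_0$, under (A1),*

$$\Pr(\mu\in\mathcal I)\ge1-\alpha$$

*for all $P$, $Q$, $\hat E$ and $\hat w$.*

*Proof sketch.* Decompose $g$ across levels. By Cauchy–Schwarz, each level contributes to the bias at most a known multiple of $\sqrt{T_j}$. The variance of $\hat T_j$ is controlled by $\tau_j$ and $T_j$ itself. Hence $CS_j$ is an upper confidence bound for $\sqrt{T_j}$, whatever the weights. □

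Define

$$\kappa=\frac{\delta^2}{n}+\frac1{n\sqrt N}+\frac1{n^2},\qquad V=Q[\hat w^2(Z-g)^2]+\tfrac nN\operatorname{Var}_P(\hat E+g).$$

**Theorem 2 (Adaptive Length).** *Under (A1)–(A2), for $N\ge n\ge n_0$,*

$$\mathbb E|\mathcal I|\le\frac{2z\sqrt V+C\ell^{-1/2}}{\sqrt n}+C\ell^6\kappa^{\beta/d}.$$

**Theorem 3 (Optimality).** *Take $\hat w\equiv1$, $\hat E\equiv1/2$ and $N\ge n\ge n_0$. Let $\mathcal J$ be any interval with coverage at least $1-\alpha$ on every instance satisfying (A1)–(A2). For each $\delta\in[0,1]$, there is such an instance with $\|\hat w-w\|_{L^2(Q)}\le\delta$ on which*

$$\mathbb E|\mathcal J|\ge c_0\Big\{n^{-1/2}+\Big(\frac{\delta^2}{n\ell^2}+\frac1{n\sqrt N}+\frac1{n^2}\Big)^{\beta/d}\Big\}.$$

The competitor $\mathcal J$ may be tailored to one value of $\delta$ and may rely on overlap for its coverage. CERTEVAL does neither, and matches the bound for all $\delta$ at once, up to logarithms.

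Let $V_{\rm eff}$ be $V$ with $w$ in place of $\hat w$. This is the usual semiparametric efficiency bound (cf. Hahn, 1998). The triangle inequality gives $|\sqrt V-\sqrt{V_{\rm eff}}|\le\delta$. Substituting into Theorems 2 and 3 gives the following.

**Corollary 1 (Root-$n$ Threshold).** *Let $N\asymp n^\rho$ with $\rho\ge1$. Consider the instances satisfying (A1)–(A2) and $\delta^2\le n^{-\gamma}$, where $\gamma>0$. Put*

$$\beta^*=\frac d{2+\min\{2\gamma,\rho,2\}}.$$

*If $\beta>\beta^*$, then $\mathbb E|\mathcal I|\le(2z\sqrt{V_{\rm eff}}+o(1))/\sqrt n$ uniformly over these instances. If $\beta<\beta^*$, every interval valid under (A1)–(A2) has worst-case expected length over these instances that exceeds $n^{-1/2}$ by a power of $n$.*

The coarse statistic alone gives a result with no input dimension.

**Proposition 1 (Linear Probes).** *On any input space, let $\Psi$ be a known feature map with $|\Psi|\le1$ and at most $n^3$ coordinates. Replace (A1) by $g=\theta^\top\Psi$ with $|\theta|\le R$, where $1\le R\le\sqrt n/\ell^5$. Use this $\Psi$ in Section 4, with $r_n=\ell^3R/\sqrt n$ and $\hat U=r_nS_0$. Then Theorem 1 holds, and under (A2),*

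$$\mathbb E|\mathcal I|\le n^{-1/2}\big\{2z\sqrt V+C\ell^{-1/2}+C\ell^6R(\delta+n^{-1/4})\big\}.$$

*For $N\le5n$, there is a feature map for which the analogue of Theorem 3 holds with lower bound $c_0n^{-1/2}\{1+R(\delta/\ell+n^{-1/4})\}$. All constants depend only on $W$ and $\alpha$.*

## 6 CONSEQUENCES FOR AUTOMATED EVALUATION

**Learned logistic weights.** Train the ADAEVAL classifier on a further $1/\ell$ fraction of the data and clip its weights at $W$. Suppose its logistic model is correct, under the regularity conditions of Anonymous (2027), and (A2) holds. Then $\delta^2=O_p(\ell/n)$, and the last three rows of Table 1 apply. If the model is wrong, for example because it omits the variable driving the shift, Theorem 1 still guarantees coverage.

Table 1: Optimal length of intervals valid under all shifts, up to logarithms and an additive $n^{-1/2}$.

| Weights | Unlabeled points | Length | Root-$n$ threshold for $\beta$ |
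|---|---|---|---|
| Inaccurate, $\delta\asymp1$ | any $N\ge n$ | $n^{-\beta/d}$ | $d/2$ |
| Correct parametric model | $N=5n$ | $n^{-3\beta/(2d)}$ | $d/3$ |
| Correct parametric model | $N=n^\rho$, $1\le\rho\le2$ | $(n\sqrt N)^{-\beta/d}$ | $d/(2+\rho)$ |
| Correct parametric model | $N\ge n^2$ | $n^{-2\beta/d}$ | $d/4$ |

**An example.** Take $d=10$ and $\beta=3$. Conditional intervals have length of order at least $n^{-0.3}$. With correct logistic weights, CERTEVAL has length about $n^{-0.45}$ at $N=5n$. It is efficient at $N=n^\rho$ for every $\rho>4/3$, and no valid procedure is uniformly root-$n$ for $\rho<4/3$.

## 7 DISCUSSION

**On correct versus certified weights.** Weights that are known to be exact give root-$n$ intervals with no smoothness at all. Theorem 3 at $\delta=0$ shows that weights which merely happen to be exact do not. Better density-ratio estimation therefore cannot, by itself, deliver short intervals that are valid in all regimes.

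**On the role of $N$.** The term $1/(n\sqrt N)$ comes from targets with very uneven mass, such as pools containing many near-duplicates. It disappears if $P$ has a density with a known bound (Remark 1).

**Limitations.** (1) Coverage depends on a known class for $g$, as it does for other worst-case intervals. (2) The bounds differ by logarithms, so the boundary $\beta=\beta^*$ is not settled. (3) The constants and $n_0$ are conservative, and we report no experiments. (4) The lower bound in $\delta$ uses density ratios close to zero. That term may be improvable if $w$ is also bounded below. (5) Selection on the label itself, as in the ProteinGym experiment of Anonymous (2027), generally changes $g$ between the populations and is not covered.

## 8 CONCLUSION

Learned importance weights can shorten a confidence interval without being trusted. For the purpose of bounding bias, $n$ labels with weights of error $\delta$ and $N$ unlabeled points are worth about $\min\{n/\delta^2,\,n\sqrt N,\,n^2\}$ labels without useful weights. Up to logarithms, no procedure that is valid under all covariate shifts can extract more.

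## A PROOFS OF MAIN RESULTS

### A.1 Proof of Theorem 1 (Validity)

*Step 1 (decomposition).* Let $g^{(j)}$ equal, on each level-$j$ cube, the degree-$p$ Taylor polynomial of $g$ at the center of that cube. By (A1), $\|g-g^{(j)}\|_\infty\le Ck_j^{-s}$. Put $g_0=g^{(0)}$ and $g_j=g^{(j)}-g^{(j-1)}$. Norms on polynomials of fixed degree are equivalent, so

$$g_j=\sum_{c\text{ at level }j}\theta_c^\top\psi_c,\qquad|\theta_c|\le Ck_j^{-s}.\tag{4}$$

Write $g^{(j_0)}=\theta^\top\Psi$ and $h=g-g^{(j_0)}$. Since $s<1/2$,

$$|\theta|^2\le C\ell\sum_{j\le j_0}k_j^{1-2s}\le C\ell n^{1-2s}.$$

Also $\lambda\le2\ell^5/n$ and $\|h\|_\infty\le Cn^{-s}$. Hence

$$\sqrt\lambda\,|\theta|+\|h\|_\infty+\sqrt{\ell/b}\le Cr_n,\qquad r_n\le C\ell^{-2}.\tag{5}$$

*Step 2 (Gram matrices).* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite $D\times D$ matrices have norm at most $t$, and their sum has mean $I$. Then the sum has all eigenvalues in $[1/2,2]$, except with probability $2De^{-1/(8t)}$.

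Let $\Gamma_Q=Q(\Psi\Psi^\top)+\lambda I$ and $\Gamma_P=P(\Psi\Psi^\top)+\lambda I$. Apply the bound to the matrices $b^{-1}\Gamma_Q^{-1/2}(\Psi\Psi^\top+\lambda I)\Gamma_Q^{-1/2}$ from fold 0, and to their target analogues. Their norms are at most $2/(b\lambda)=2\ell^{-4}$, and $D\le n^3$. So there is an event $\mathcal E$ of probability at least $1-1/n$ on which

$$\tfrac12\Gamma_Q\preceq M\preceq2\Gamma_Q,\qquad\tfrac12\Gamma_P\preceq P_0(\Psi\Psi^\top)+\lambda I\preceq2\Gamma_P.\tag{6}$$

Let $\mathcal G$ be the event that $\mathcal E$ holds and the overlap check passes. It depends only on the inputs in fold 0. On $\mathcal G$,

$$Q(F_0F_0^\top)\preceq2I,\qquad P(F_0F_0^\top)\preceq(8W+2)I.\tag{7}$$

A failed check gives the interval $[0,1]$. Thus noncoverage outside $\mathcal G$ has probability at most $1/n$.

*Step 3 (the bias).* The ridge equations give

$$\hat g-g=(\xi_1+\xi_2)^\top F_0-h,\qquad\xi_1=Q_0(F_0h)-\lambda M^{-1/2}\theta,\qquad\xi_2=Q_0[F_0(Z-g)].$$

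Since $Q_0(F_0F_0^\top)\preceq I$ and $M\succeq\lambda I$, (5) yields $|\xi_1|\le Cr_n$.

Given the inputs of fold 0, $\xi_2$ is centered with covariance at most $b^{-1}Q_0(F_0F_0^\top)$. This matrix has norm at most $1/b$. Its trace is at most $1/(b\lambda)=\ell^{-4}$, because $|F_0|^2\le1/\lambda$. By (5) and (7),

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(P+Q)(\hat g-g)^2\big]\le C\ell^{-4}.\tag{8}$$

The vector $\Delta F_0$ depends only on the inputs of fold 0. Chebyshev's inequality therefore gives $|\xi_2^\top\Delta F_0|\le\sqrt{\ell T_0/b}$, except with probability $1/\ell$.

At a fine level, $\sum_c\omega_c^{-1}=k_j+b+B_j\le3k_j$. By (4) and Cauchy–Schwarz,

$$|\Delta g_j|\le Ck_j^{-s}\sum_c|\Delta\psi_c|\le Ck_j^{-s}\sqrt{k_jT_j}.$$

The total variation norm of $\Delta$ is at most $1+W$. Hence also $|\Delta g_j|\le Ck_j^{-s}$ and $|\Delta(g-g^{(j_1)})|\le Cn^{-2s}$. Altogether, except with probability $1/\ell$,

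$$|\Delta(\hat g-g)|\le C\Big(r_n\sqrt{T_0}+\sum_{j_0<j\le j_1}k_j^{-s}\min\{1,\sqrt{k_jT_j}\}+n^{-2s}\Big).\tag{9}$$

*Step 4 (the certificate).* Condition on fold 0. The vectors $\Delta_1F_j$ and $\Delta_2F_j$ are independent, with mean $\Delta F_j$ and common covariance

$$\Sigma_j\preceq b^{-1}(P+\hat w^2Q)(F_jF_j^\top).\tag{10}$$

Let $v_j$ be the Frobenius norm of $\Sigma_j$. Then

$$\operatorname{Var}(\hat T_j)=2(\Delta F_j)^\top\Sigma_j(\Delta F_j)+v_j^2\le2T_jv_j+v_j^2.\tag{11}$$

By Chebyshev's inequality, except with probability $\ell^{-2}$,

$$|\hat T_j-T_j|\le\ell\big(\sqrt{2T_jv_j}+v_j\big)\le T_j/4+3\ell^2v_j.\tag{12}$$

The Frobenius norm is monotone on positive semidefinite matrices, so we may bound $v_j$ through (10).

For $j=0$, the matrix $(P+\hat w^2Q)(F_0F_0^\top)$ has trace at most $C/\lambda$. On $\mathcal G$, its norm is at most $C$. Thus $v_0\le C/(b\sqrt\lambda)\le C\tau_0$ on $\mathcal G$.

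For a fine level, the right side of (10) is block diagonal. Block $c$ has trace at most $b^{-1}\omega_c\{P(c)+Q(\hat w^2\mathbf 1_c)\}$, and

$$Q(\hat w^2\mathbf 1_c)\le WQ(\hat w\mathbf 1_c)=W\{P(c)-\Delta(c)\}.$$

Because $\psi_c$ includes the constant monomial and $\omega_c\le1$, we have $\sum_c\omega_c^2\Delta(c)^2\le CT_j$. Consequently

$$v_j\le Cb^{-1}\big(\sqrt{H_j}+\sqrt{T_j}\big),\qquad H_j=\sum_c\omega_c^2P(c)^2.\tag{13}$$

The inequality $\mathbb E[1/(1+\mathrm{Bin}(m,t))]\le1/(mt)$ gives

$$P(c)\,\mathbb E\omega_c\le1/B_j,\qquad Q(c)\,\mathbb E\omega_c\le1/b.\tag{14}$$

Hence $\mathbb EH_j\le1/B_j$, and $H_j\le\ell^2/B_j$ except with probability $\ell^{-2}$. In that case (13) gives $3\ell^2v_j\le T_j/4+C\ell^4\tau_j$.

Insert these bounds in (12) and take a union bound over the $O(\ell)$ indices. On $\mathcal G$, outside an event of probability $C/\ell$, we obtain $T_j\le CS_j^2$ for all of them. By (9), a sufficiently large $C_0$ then ensures

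$$|\Delta(\hat g-g)|\le C_0\hat U.\tag{15}$$

*Step 5 (sampling error).* Write

$$\hat\mu-\mu=G+(\Delta_3-\Delta)(\hat g-g)+\Delta(\hat g-g),$$

where $G=(P_3-P)(\hat E+g)+Q_3[\hat w(Z-g)]$. By independence and (8), the second moment of the middle term on $\mathcal G$ is at most $C\ell^{-4}/n$.

Let $\tilde V$ be $\hat V$ with $g$ in place of $\hat g$. Boundedness gives $\mathbb E|\tilde V-V|\le Cn^{-1/2}$. The triangle inequality gives

$$\big(\sqrt{\hat V}-\sqrt{\tilde V}\big)^2\le(P_3+W^2Q_3)(\hat g-g)^2.$$

Using (8) again,

$$\mathbb E\big[\mathbf 1_{\mathcal G}(\sqrt{\hat V}-\sqrt V)^2\big]\le C\ell^{-4}.\tag{16}$$

So on $\mathcal G$, except with probability $C\ell^{-2}$, the middle term is at most $1/(\ell\sqrt n)$ in absolute value and $\sqrt V\le\sqrt{\hat V}+1/\ell$.

Finally, $\sqrt nG$ is a sum of independent centered variables bounded by $C/\sqrt n$. Its variance is $V'=V(1+O(1/\ell))\le C$. For large $n$,

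$$\Pr\big(\sqrt n|G|>z\sqrt V+\tfrac12\ell^{-1/2}\big)\le\alpha-c_0\ell^{-1/2}.\tag{17}$$

Indeed, if $V'\le\ell^{-2}$, Chebyshev's inequality bounds the left side by $4/\ell$. Otherwise the Berry–Esseen error is at most $C\ell/\sqrt n$, and the threshold divided by $\sqrt{V'}$ is at least $z+c_0\ell^{-1/2}$.

The other exceptional events have total probability at most $C/\ell$, which the slack in (17) absorbs for $n\ge n_0$. Outside all these events, $\mu$ lies in (3) once $(1+z)/\ell\le\ell^{-1/2}/2$. □

### A.2 Proof of Theorem 2 (Adaptive Length)

Under (A2), $\Gamma_P\preceq W\Gamma_Q$. By (6), the overlap check passes on $\mathcal E$, so $\mathcal G=\mathcal E$. The complement contributes at most $1/n$ to the expected length. In view of (16), it remains to bound $\mathbb E[\mathbf 1_{\mathcal G}\hat U]$. By (11),

$$\mathbb E[S_j^2\mid\text{fold }0]\le C(T_j+v_j)+\ell^4\tau_j.$$

*Step 1 (coarse term).* We have $\Delta=(w-\hat w)Q$. Cauchy–Schwarz and (7) give $T_0\le2\delta^2$ on $\mathcal G$. Thus

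$$\mathbb E[\mathbf 1_{\mathcal G}S_0]\le C\ell^3(\delta+n^{-1/4}).\tag{18}$$

Since $\delta\le W$ and $2s<1$, we have $\delta n^{-s}\le C\kappa^s$. The first term of (2) therefore contributes at most $C\ell^6(\kappa^s+n^{-1/4-s})$.

*Step 2 (fine terms).* By Cauchy–Schwarz, $|\Delta\psi_c|^2\le Q(c)\,Q[(w-\hat w)^2\mathbf 1_c]$. Hence (14) gives $\mathbb ET_j\le\delta^2/b$. By (13), $\mathbb Ev_j\le C(\tau_j+\mathbb ET_j)$. It follows that

$$\mathbb ES_j\le C\ell^3\big(\sqrt\kappa+n^{-1/2}k_j^{-1/4}\big).$$

Use Jensen's inequality and $\min\{1,x\}\le x^{2s}$. The expected contribution of level $j$ is at most

$$C\ell^3\big(k_j^{-s}\min\{1,\sqrt{k_j\kappa}\}+n^{-1/2}k_j^{1/4-s}\big)\le C\ell^3\big(\kappa^s+n^{-1/4-s}+n^{-2s}\big).$$

The last step uses $n<k_j\le2^dn^2$.

*Step 3 (summation).* There are $O(\ell)$ levels, and $n^{-2s}\le\kappa^s$. Therefore

$$\mathbb E[\mathbf 1_{\mathcal G}\hat U]\le C\ell^6(\kappa^s+n^{-1/4-s}).$$

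If $s\le1/4$, then $n^{-1/4-s}\le n^{-2s}\le\kappa^s$. If $s>1/4$, then $\ell^6n^{-1/4-s}\le C(n\ell)^{-1/2}$. Either case gives the theorem. □

**Remark 1.** If $P$ has a density with a known bound, then $H_j\le C/k_j$ deterministically. One may replace $B_j$ by $k_j$ in $\tau_j$, and both proofs go through with $1/(n\sqrt N)$ deleted from $\kappa$.

### A.3 Proof of Theorem 3 (Optimality)

We first treat a finite problem.

**Lemma 1.** *There are $K,n_0,c_0$, depending only on $\alpha$, with the following property. Let $N\ge n\ge n_0$, $\delta\in[0,1]$, $a\in(0,1/4]$, and*

$$k=\big\lceil K\min\{n^2,\ n\sqrt N,\ n\ell^2/\delta^2\}\big\rceil.$$

*Fix $k$ probability measures with disjoint supports, called sites. Consider all instances in which $P$ and $Q$ are mixtures of the sites, $w\le2$, and $\phi\sim\mathrm{Bernoulli}(1/2+au_c)$ on site $c$, for some $u\in\{\pm1\}^k$. If $\mathcal J$ has coverage at least $1-\alpha$ on all of them, then $\mathbb E|\mathcal J|\ge c_0a$ on one with $\|w-1\|_{L^2(Q)}\le\delta$.*

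*Proof.* Here $C$ is an absolute constant, $K$ is large, and $o(1)$ is uniform in $N$ and $\delta$.

*Step 1 (reduction to two priors).* We construct priors $\Pi_0,\Pi_1$ under which the triples $(p_c,q_c,u_c)$ are i.i.d. across sites. Set $P(c)\propto p_c$ and $Q(c)\propto q_c$. Then $\mu=1/2+a\bar u$, where $\bar u=\sum_cP(c)u_c$.

At site $c$, draw independent Poisson numbers of labeled and unlabeled points, with means $q_c$ and $p_c$. The site's *record* consists of the two counts, together with $u_c$ if the labeled count is positive. The full samples can be generated from the records in the same way under both priors.

We will verify three properties. The first two need hold only outside events of probability $C/K+o(1)$.

1. Under both priors, $\sum q_c\ge2n$, $\sum p_c\ge2N$ and $w\le2$.
2. Under $\Pi_0$, $\|w-1\|_{L^2(Q)}\le\delta$ and $\bar u\le1/32$. Under $\Pi_1$, $\bar u\ge3/32$.
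3. The two joint laws of the records are within $C/K+o(1)$ in total variation.

These properties imply the lemma. Order each Poisson sample at random and apply $\mathcal J$ to the first $n$ labeled and $N$ unlabeled points. Given property 1, enough points exist with probability $1-o(1)$, and they have the required i.i.d. laws.

Under $\Pi_1$, the interval meets $[1/2+3a/32,1]$ with probability at least $1-\alpha-C/K-o(1)$. By property 3, the same holds under $\Pi_0$. Under $\Pi_0$, it also meets $[0,1/2+a/32]$ with such a probability. Thus, with $\Pi_0$-probability at least $1-2\alpha-C/K-o(1)$, the instance satisfies the required bounds on $w$ and $|\mathcal J|\ge a/16$. Choose $K$ and then $n_0$ large.

Put $\epsilon=4n/k$. There are three constructions, according to which term attains the minimum defining $k$.

*Step 2 (the term $n^2$).* Let $p_c=4N/k$. Under $\Pi_0$, let $q=\epsilon$ and let $u$ be uniform, so that $w\equiv1$. Under $\Pi_1$, let

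$$(u,q)=\begin{cases}(+1,\,2\epsilon/3)&\text{with probability }3/4,\\(-1,\,2\epsilon)&\text{with probability }1/4.\end{cases}$$

Both priors satisfy $\mathbb E[q\mathbf 1\{u=1\}]=\mathbb E[q\mathbf 1\{u=-1\}]=\epsilon/2$. The means of $u$ are $0$ and $1/2$. Chebyshev's inequality gives properties 1 and 2.

Consider an outcome of the labeled part of a record with count $m$. Its probabilities under the two priors differ by at most

$$C(2\epsilon)^{\max\{m,2\}}/m!.\tag{19}$$

For $m=0,1$, this follows by expanding $e^{-q}$ and using the matched moments. For $m\ge2$, it follows from $q\le2\epsilon$. The unlabeled counts are independent of this part and have the same law under both priors. Summing over outcomes and sites bounds the total variation by $Ck\epsilon^2\le C/K$.

*Step 3 (the term $n\sqrt N$).* Now $N\le n^2$, so $\pi=N/k\le1/K$. Put $\nu=4n/N\le4$, and note that $\epsilon=\nu\pi$.

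Under both priors, a site is *heavy* with probability $\pi$. A heavy site has $p=4$, $q=\nu$ and uniform $u$. Every other site has $p=4\pi$, with $(u,q)$ as in Step 2.

Under $\Pi_0$, we have $q_c=(n/N)p_c$ at every site, so $w\equiv1$. Under either prior, Chebyshev's inequality shows that $\sum p_c/N$ and $\sum q_c/n$ both equal $4(2-\pi)+o_p(1)$. Thus $w\le3/2+o_p(1)$. Likewise, $\bar u=o_p(1)$ under $\Pi_0$, while under $\Pi_1$,

$$\bar u=\frac{1-\pi}{2(2-\pi)}+o_p(1)\ge\frac16+o_p(1).$$

This proves properties 1 and 2.

Write $\mathrm{Poi}_x$ for the Poisson mass function with mean $x$. Take a record with labeled count $m$ and unlabeled count $m'$. Its two probabilities differ by at most (19) times $\mathrm{Poi}_{4\pi}(m')$. Its probability under $\Pi_0$ is at least the heavy contribution, which is at least $\frac\pi2\mathrm{Poi}_\nu(m)\mathrm{Poi}_4(m')$.

We have $\mathrm{Poi}_{4\pi}\le e^4\mathrm{Poi}_4$ and $4\epsilon^2/\nu=4\nu\pi^2\le1$. The one-site chi-squared divergence therefore satisfies

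$$\chi^2\le\frac C\pi\sum_{m\ge0}\frac{(2\epsilon)^{2\max\{m,2\}}}{m!\,\nu^m}\le\frac{C\epsilon^4}{\pi\nu^2}.$$

Hence $k\chi^2\le Cn^2N/k^2\le C/K^2$. The product laws have divergence $(1+\chi^2)^k-1\le C/K^2$, which proves property 3.

*Step 4 (the term $n\ell^2/\delta^2$).* Again let $p_c=4N/k$. Put $J=\lceil\ell\rceil$, $t_i=(i/J)^2$ for $1\le i\le J$, and $\eta=\epsilon J^2\le16\delta^2/K$.

For $x\in\{2\epsilon/3,2\epsilon\}$, let $D_x$ be the signed measure on $\{\epsilon,x,t_1,\dots,t_J\}$ that integrates every polynomial of degree at most $J+1$ to its value at zero. Lagrange's formula gives

$$D_x\{\epsilon\}=\frac x{x-\epsilon}\prod_i\frac{t_i}{t_i-\epsilon},\qquad D_x\{x\}=\frac\epsilon{\epsilon-x}\prod_i\frac{t_i}{t_i-x},$$

$$|D_x\{t_i\}|=\frac{\epsilon x}{(t_i-\epsilon)(t_i-x)}\cdot\frac{2(J!)^2}{(J-i)!\,(J+i)!}\le\frac{16\epsilon^2}{t_i^2}.$$

Both products lie in $[1,2]$, because $\sum_i2\epsilon/t_i\le4\eta$ is small.

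Let $\Lambda$ put mass $\epsilon^2/t_i^2$ at each $t_i$, and enough mass at $\epsilon$ to make its total $1/2$. The mass at $\epsilon$ is at least $1/2-2\eta^2\ge1/4$. Define the joint law of $(u,q)$ by the following measures in $q$:

| | $u=+1$ | $u=-1$ |
|---|---|---|
| $\Pi_0$ | $\Lambda$ | $\Lambda$ |
| $\Pi_1$ | $\Lambda+D_{2\epsilon/3}/16$ | $\Lambda-D_{2\epsilon}/16$ |

Each perturbation is positive at $x$, is at least $-1/4$ at $\epsilon$, and is dominated in absolute value by $\Lambda$ at each $t_i$. Each $D_x$ has total mass one. Both rows therefore define probability measures, and the means of $u$ are $0$ and $1/8$. Since $P$ is uniform over the sites, the required bounds on $\bar u$ follow.

For each value of $u$, the moments of $q$ of orders $1,\dots,J+1$ agree under the two priors. In particular, both satisfy

$$\epsilon\le\mathbb Eq\le(1+4\eta)\epsilon,\qquad\mathbb Eq^2\le(1+2J)\epsilon^2.$$

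So the average $\bar q$ over sites lies in $[\epsilon/2,4\epsilon/3]$ with probability $1-o(1)$. On site $c$, we have $w=\bar q/q_c$ and $q_c\ge2\epsilon/3$. Property 1 follows.

Under $\Pi_0$, let $H=(k\epsilon)^{-1}\sum_cq_c\mathbf 1\{q_c>\epsilon\}$. Then $\mathbb EH\le4\eta$, so $H\le\delta^2/2$ except with probability $128/K$. On that event, sites with $q_c=\epsilon$ have $1\le w\le1+H$. The other sites have $w\le1$ and total $Q$-mass at most $H$. Hence

$$\|w-1\|_{L^2(Q)}^2\le H^2+H\le\delta^2,$$

which completes property 2.

Finally, expand $\mathrm{Poi}_q(m)=\sum_{i\ge0}(-1)^iq^{m+i}/(m!\,i!)$. In the difference of record probabilities, the terms with $1\le m+i\le J+1$ cancel by moment matching. The constant term cancels because a record with $m=0$ does not reveal $u$. All nodes are at most one, and the measures $D_x$ have bounded total variation. Summing over outcomes and sites bounds the distance by

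$$Ck\sum_{r>J+1}\frac{2^r}{r!}=o(1),$$

since $k\le Kn^2+1$ and $J\ge\log n$. This proves property 3. □

*Proof of Theorem 3.* Partition the input space into $\lceil k^{1/d}\rceil^d$ equal cubes and select $k$ of them. On each, place a rescaled copy $\varphi_c$ of a fixed smooth bump with values in $[0,1]$. The bump is supported inside the cube and equals one on the concentric cube of half the side length. Take the uniform distribution on that smaller cube as the site.

For $a=c_0k^{-s}$ with $c_0$ small, every $g=a\sum_cu_c\varphi_c$ satisfies (A1). Lemma 1 gives the second term of the lower bound.

For the first term, take $P=Q$ and Bernoulli labels, and compare $g\equiv0$ with $g\equiv c_0/\sqrt n$. For small $c_0$, Pinsker's inequality bounds the total variation between the data laws by $(1-2\alpha)/2$. Under the first law, $\mathcal J$ then contains both means with probability at least $(1-2\alpha)/2$. Taking the larger of the two lower bounds proves the theorem. □

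### A.4 Proof of Proposition 1 (Linear Probes)

With $h=0$ and $r_n=\ell^3R/\sqrt n$, both inequalities in (5) hold. Steps 2–5 of Appendix A.1 then apply with no fine levels and no truncation error, which proves coverage. Equations (16) and (18) give the length bound.

For the lower bound, take $n^3$ input points and map them to the standard basis vectors. Apply Lemma 1 to $k$ of these points with $a=R/\sqrt k\le1/4$. Every sign pattern has $|\theta|=R$. For $N\le5n$,

$$k^{-1/2}\ge c_0n^{-1/2}\big(\delta/\ell+n^{-1/4}\big).$$

The remaining term $c_0n^{-1/2}$ follows from the preceding two-point argument, with $P=Q$ concentrated at one input. □
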